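# THE NONCONVEX MINIMIZATION PRINCIPLE FOR NORMAL CONES AND THE GEOMETRY OF THE DOMAIN

Claude

*Autonomous unpublished manuscript*

**0.** Németh [11, Proposition 2] extended Ekeland's principle [5] to operators from a closed subset of a Banach space $X$ into an ordered Banach space $Y$, with a continuous, sublinear, positive norm definite operator in place of the distance. He assumed the cone of $Y$ to be regular, which excludes the usual orders of $C[0,1]$, of $L_\infty[0,1]$ and of the self-adjoint operators on $\ell_2$. Regularity was later removed for perturbations along a fixed vector [8] or a suitable convex set [1]. For general cone-valued perturbations, the results known to us keep it [12], or require a functional that is uniformly positive on the perturbation [13, Corollary 3.4], or postulate the behaviour of descending sequences, as do the abstract principles in [9] and [13].

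We show that, for closed normal cones, the geometry of the *domain* can replace regularity. The principle holds for all of Németh's perturbations and all minorized, lower monotone semicontinuous operators exactly when the cone is regular or $X$ contains no copy of $c_0$. We also determine when a bounded set may replace the lower bound, provided that $X$ is separable or $Y$ is a Banach lattice. Here the complemented copies of $c_0$ enter. Finally, for operators with closed epigraph we obtain minimum points that are strong, and we characterize the spaces $X$ in which growth of order $q$ at such a point can be secured for every normal cone.

**1. Terminology and results.** Throughout, $X$ and $Y$ are real Banach spaces, $V$ is a nonempty closed subset of $X$, and $Y$ is ordered by a closed convex *normal* cone $K$. After an equivalent renorming, normality means that $0\le y\le y'$ implies $\|y\|\le\|y'\|$. We always use such a *monotone* norm. The cone is *regular* (*fully regular*) if every increasing order bounded (norm bounded) sequence converges. When $Y$ is called a Banach lattice, $K$ is its positive cone. A set is *minorized* if it lies in $a+K$ for some $a\in Y$, and *quasi-minorized* if it lies in $B+K$ for some norm bounded set $B$.

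We call $P:X\to K$ *admissible* if it is continuous, positively homogeneous and subadditive, and if $\|P(x)\|\ge\delta\|x\|$ for all $x$ and some $\delta>0$. These are the perturbations of [11]. Continuity and homogeneity also give $\|P(x)\|\le \Lambda\|x\|$ for some $\Lambda$.

An operator $F:V\to Y$ is *lower monotone semicontinuous* if $w_n\to w$ and $F(w_{n+1})\le F(w_n)$ for all $n$ imply $F(w)\le F(w_n)$ for all $n$. This holds if the *epigraph* $\{(w,y):F(w)\le y\}$ is closed, in particular if $F$ is continuous.

We consider two conditions on the spaces. A *copy* of $c_0$ is a subspace isomorphic to $c_0$.

(A) $X$ contains no copy of $c_0$, or $K$ is regular.

(B) $X$ contains no copy of $c_0$; or $K$ is fully regular; or $Y$ is a Banach lattice with regular cone and $X$ contains no complemented copy of $c_0$.

PROPOSITION 1. *Let $P$ be admissible, let $F:V\to Y$ be lower monotone semicontinuous, and put $Z=F(V)\cap(F(z)-K)$ for some $z\in V$. Suppose that* (A) *holds and $Z$ is minorized, or that* (B) *holds and $Z$ is quasi-minorized. Then for each $\varepsilon>0$ there is $u\in V$ with*

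(i) $F(u)\le F(z)$,

(ii) $(F(u)-\varepsilon H_P-K)\cap F(V)=\emptyset$, *where* $H_P=\{P(x):\|P(x)\|=1\}$.

*To each $u$ satisfying* (i) *and* (ii) *there corresponds $v\in V$ with*

(iii) $\|u-v\|<\delta^{-1}$,

(iv) $F(v)\le F(u)-\varepsilon P(u-v)$,

(v) $F(v)-F(w)-\varepsilon P(v-w)\notin K$ *for all* $w\in V\setminus\{v\}$.

*For* (iv) *and* (v) *it suffices that $u$ satisfy* (i).

The case of a regular $K$ and a minorized $Z$ is Németh's. The next result shows that the conditions on the spaces are exact.

PROPOSITION 2. (a) *If* (A) *fails, there are an admissible $P$, a closed set $V$ and a Lipschitz operator $F:V\to Y$ with order bounded range such that no point satisfies* (v) *for $\varepsilon=1$.*

(b) *If* (B) *fails, and $X$ is separable or $Y$ is a Banach lattice, the same is true with an operator of norm bounded range.*

To strengthen (v), put
$$\Delta(v,w)=F(v)-F(w)-\varepsilon P(v-w),\qquad D(v,w)=\operatorname{dist}(\Delta(v,w),K).$$
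Then (iv) says that $D(u,v)=0$, and (v) that $D(v,w)>0$ for $w\ne v$. An arbitrarily small error in (iv) yields a stable form of (v), as in Georgiev's scalar principle [7]. For strong minima of vector-valued functions see also [6].

PROPOSITION 3. *Let $P$ be admissible and let $F:V\to Y$ have closed epigraph. Suppose that* (A) *holds and $F(V)$ is minorized, or that* (B) *holds and $F(V)$ is quasi-minorized. Then for all $u\in V$ and $\varepsilon,\tau>0$ there is $v\in V$ such that $D(u,v)\le\tau$ and every sequence $(z_n)$ in $V$ with $D(v,z_n)\to0$ converges to $v$.*

For $1\le q<\infty$, the space $X$ has the *$q$-Orlicz property* with constant $C>0$ if
$$\Big(\sum_{i=1}^N\|x_i\|^q\Big)^{1/q}\le C\max_{I\subset\{1,\dots,N\}}\Big\|\sum_{i\in I}x_i\Big\|$$
for all finite families in $X$. Cotype $q$ implies this property, and for $q>2$ the two are equivalent by a theorem of Talagrand [14].

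PROPOSITION 4. (a) *Let $X$ have the $q$-Orlicz property with constant $C$, let $P$ be admissible, and let $F:V\to Y$ have closed epigraph. Suppose that $u\in V$ and $M>0$ satisfy $\operatorname{dist}(F(w)-F(u),K)\le M$ for all $w\in V$. Then for $\varepsilon>0$ and $0<\tau\le M$ there is $v\in V$ such that*
$$\|u-v\|\le\frac{M+\tau}{\varepsilon\delta},\qquad D(u,v)\le\tau,$$
$$D(v,w)\ge\tau\min\Big\{1,\Big(\frac{\varepsilon\delta\|v-w\|}{4CM}\Big)^q\Big\}\quad\text{for all }w\in V.$$

(b) *If $X$ lacks the $q$-Orlicz property, there are a Banach lattice $Y$, an admissible $P$, a compact set $V\subset X$ without isolated points and a continuous $F:V\to Y$ such that, for $\varepsilon=1$,*
$$\liminf_{w\to v,\ w\ne v}\frac{D(v,w)}{\|v-w\|^q}=0\quad\text{at every }v\in V.$$

A number $M$ as in (a) exists precisely when $F(V)$ is quasi-minorized.

We use three classical facts, all of which can be found in [4].

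*The Bessaga–Pełczyński theorem* [2]. If $\sum|f(x_n)|<\infty$ for every $f\in X^*$, then $t\mapsto\sum t_nx_n$ is a bounded operator from $c_0$ to $X$. If moreover $X$ contains no copy of $c_0$, then $\sum x_n$ converges.

*Rosenthal's lemma.* If $a_{nm}\ge0$, $\sup_n\sum_m a_{nm}<\infty$ and $\eta>0$, there is an infinite set $L$ of indices with $\sum_{m\in L\setminus\{n\}}a_{nm}\le\eta$ for all $n\in L$.

*Sobczyk's theorem.* Every copy of $c_0$ in a separable Banach space is complemented.

**2. The proof of Proposition 1.** Conditions (A) and (B) enter only through the following lemma.

LEMMA 1. *Suppose that the partial sums of $\sum P(x_n)$ are order bounded and* (A) *holds, or that they are norm bounded and* (B) *holds. Then $\sum x_n$ converges.*

*Proof.* In both cases the norms of the partial sums have a bound $M$. Subadditivity and the monotonicity of the norm give, for every finite set $I$,
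$$\delta\Big\|\sum_{n\in I}x_n\Big\|\le\Big\|\sum_{n\in I}P(x_n)\Big\|\le M.\tag{1}$$
If $\sum P(x_n)$ converges, then so does $\sum x_n$, by (1). This settles the case of a regular cone in (A) and of a fully regular cone in (B). Separating the indices according to the sign of $f(x_n)$, we also get
$$\sum_n|f(x_n)|\le 2M\delta^{-1}\|f\|\qquad(f\in X^*).\tag{2}$$
The Bessaga–Pełczyński theorem now settles the case where $X$ contains no copy of $c_0$.

It remains to consider a Banach lattice $Y$ with regular cone. Assuming that $\sum x_n$ diverges, we shall find a complemented copy of $c_0$ in $X$. Replace the $x_n$ by their sums over suitable disjoint intervals of indices. The bound $M$ persists by subadditivity, and the vectors $k_n=P(x_n)$ now satisfy $\|k_n\|\ge2\eta$ for some $\eta>0$.

Choose positive functionals $g_n\in Y^*$ of norm one with $g_n(k_n)\ge2\eta$. Since $\sum_m g_n(k_m)\le M$, Rosenthal's lemma allows us to assume, after passing to a subsequence, that $\sum_{m\ne n}g_n(k_m)\le\eta$. By regularity the decreasing limits
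$$h_n=\lim_{N\to\infty}\Big(k_n-\sum_{m\le N,\ m\ne n}k_m\Big)^+$$
exist. We have $0\le h_n\le k_n$ and $g_n(h_n)\ge\eta$. The $h_n$ are pairwise disjoint, because $h_n\le(k_n-k_m)^+$ for $m\ne n$.

For $y\in K$ put $\pi_ny=\lim_{j\to\infty} y\wedge jh_n$. This limit exists by regularity. The map $\pi_n$ is positively homogeneous, and it is additive because
$$(y+y')\wedge jh_n\le y\wedge jh_n+y'\wedge jh_n\le(y+y')\wedge2jh_n .$$
Thus it extends to a positive linear operator on $Y$. For $y\in K$ the vectors $\pi_ny$ are pairwise disjoint and lie below $y$, so their finite sums lie below $y$. By regularity, $\pi_ny\to0$. Also $\pi_nk_n\ge h_n$. The real sublinear functions $p_n=g_n\circ\pi_n\circ P$ therefore satisfy
$$0\le p_n(x)\le\Lambda\|x\|,\qquad \lim_n p_n(x)=0,\qquad p_n(x_n)\ge\eta .$$

By the Hahn–Banach theorem there are linear functionals $f_n\le p_n/p_n(x_n)$ with $f_n(x_n)=1$. Since
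$$|f_n(x)|\le\eta^{-1}\max\{p_n(x),p_n(-x)\},$$
they are bounded in $X^*$ and tend to zero at every point.

The rest is the usual complementation argument. By (2) and Rosenthal's lemma we may assume that $\sum_{m\ne n}|f_n(x_m)|\le1/2$ for all $n$. Define bounded operators $U:c_0\to X$ and $T:X\to c_0$ by $Ut=\sum t_nx_n$ and $Tx=(f_n(x))$. Then $\|TU-\mathrm{id}\|\le1/2$. Hence $U$ is an isomorphic embedding, and $U(TU)^{-1}T$ projects $X$ onto its range. Q.E.D.

We turn to the proposition. Suppose that $w_n\in V$ and $x_n\in X$ satisfy
$$F(w_0)\le F(z),\qquad F(w_{n+1})+\varepsilon P(x_n)\le F(w_n)\quad(n\ge0).\tag{3}$$
Then $F(w_n)\in Z$ for all $n$, and
$$0\le\varepsilon\sum_{n<N}P(x_n)\le F(z)-F(w_N).$$
These sums are order bounded if $Z$ is minorized, and norm bounded if $Z$ is quasi-minorized. By Lemma 1, *condition* (3) *forces $\sum x_n$ to converge.*

(i) *and* (ii). If every $u$ satisfying (i) violated (ii), we could construct sequences as in (3) with $w_0=z$ and $\|P(x_n)\|=1$. This is impossible, since $x_n\to0$.

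(iv) *and* (v). We use the familiar device of almost maximal steps (compare [3]), in a form that will also serve later. Given $w_n$ and a set $S_n\subset V$ containing it, choose
$$w_{n+1}\in S_n\quad\text{with}\quad\|w_n-w_{n+1}\|\ge\tfrac12\sup_{w\in S_n}\min\{1,\|w_n-w\|\}.\tag{4}$$
If a sequence so constructed converges to $v$, the suprema in (4) tend to zero, and hence
$$\sup_{w\in S_n}\|v-w\|\to0.\tag{5}$$
We also note that the subadditivity of $P$ gives
$$\Delta(x,w)\ge\Delta(x,x')+\Delta(x',w)\qquad(x,x',w\in V).\tag{6}$$

Let $u$ satisfy (i), and apply (4) with $w_0=u$ and $S_n=\{w\in V:\Delta(w_n,w)\in K\}$. Then (3) holds with $x_n=w_n-w_{n+1}$, so $(w_n)$ converges to some $v\in V$. For $m\ge n$, semicontinuity and (6) give
$$F(v)\le F(w_m)\le F(w_n)-\varepsilon P(w_n-w_m).$$
Letting $m\to\infty$, we find $v\in S_n$ for every $n$. For $n=0$ this is (iv). If $\Delta(v,w)\in K$, then $w\in S_n$ for every $n$ by (6), and $w=v$ by (5). This is (v).

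(iii). We argue as in [11]. If $\|u-v\|\ge\delta^{-1}$, then $\lambda=\|P(u-v)\|\ge1$, so $P(u-v)\ge P((u-v)/\lambda)\in H_P$. Then (iv) contradicts (ii). Q.E.D.

**3. The proof of Proposition 2.** It suffices to treat two situations:

($\alpha$) $X$ contains a copy $E$ of $c_0$, and $K$ is not regular;

($\beta$) $X$ contains a complemented copy $E$ of $c_0$, and $K$ is not fully regular.

Indeed, ($\alpha$) is the negation of (A). If (B) fails and $X$ is separable, Sobczyk's theorem gives ($\beta$). If (B) fails and $Y$ is a Banach lattice, then ($\alpha$) or ($\beta$) holds. An order bounded range, which we obtain in case ($\alpha$), is also norm bounded.

Let $(e_n)$ be a basis of $E$ equivalent to the unit vector basis of $c_0$. Extend its coordinate functionals to a bounded sequence $(f_n)$ in $X^*$. In case ($\beta$) do so by composing them with a projection onto $E$, so that $f_n(x)\to0$ for all $x\in X$. Put $L=\sup\|f_n\|$ and $\theta(x)=L\operatorname{dist}(x,E)$. Since $f_n\to0$ pointwise on $E$,
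$$\limsup_n|f_n(x)|\le\theta(x).\tag{7}$$
Moreover, there is $\delta>0$ with
$$\delta\|x\|\le\max\{\theta(x),\sup_n|f_n(x)|\}\qquad(x\in X).\tag{8}$$
To see this, take $e\in E$ with $\|x-e\|\le2\theta(x)/L$. Then $|f_n(e)|\le|f_n(x)|+2\theta(x)$, and $\|e\|$ is at most a fixed multiple of $\sup_n|f_n(e)|$.

In both cases there is a divergent increasing sequence in $Y$, bounded in the appropriate sense. Taking differences along a subsequence and rescaling, we obtain $k_n\in K$ with $\|k_n\|\ge1$ and with norm bounded partial sums. In case ($\alpha$) these sums also have an upper bound $b$. For $t\ge0$ in $c_0$,
$$0\le\sum_{n=m}^N t_nk_n\le\Big(\sup_{n\ge m}t_n\Big)\sum_{n=1}^Nk_n .$$
Hence $Jt=\sum t_nk_n$ defines a bounded positive linear operator from $c_0$ to $Y$.

In case ($\beta$) put
$$P(x)=J\big((|f_n(x)|)_n\big)+\theta(x)k_1 .$$
This operator is continuous and sublinear. It dominates $\theta(x)k_1$ and each $|f_n(x)|k_n$, so it is admissible by (8).

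In case ($\alpha$) the sequence $(|f_n(x)|)$ need not converge, and we proceed differently. Extend $J$ linearly to the space $c$ of convergent sequences by $J(1,1,\dots)=b$. If $t\in c$ is nonnegative and has limit $l$, then for every $m$
$$Jt=\lim_{N\to\infty}\Big[l\Big(b-\sum_{n\le N}k_n\Big)+\sum_{n\le N}t_nk_n\Big]\ge t_mk_m .$$
Thus the extension is bounded and positive, and $\|Jt\|\ge\|t\|_\infty$ for $t\ge0$. By (7), the sequence
$$Q(x)=\big(\max\{|f_n(x)|,\theta(x)\}\big)_n$$
converges to $\theta(x)$. The operator $Q:X\to c$ is sublinear and Lipschitz, so $P=JQ$ is admissible by (8).

In both cases $P(e_n)=k_n$. Define
$$v_n=-(e_1+\dots+e_n),\qquad V=\{v_n:n\ge1\},\qquad F(v_n)=-(k_1+\dots+k_n).\tag{9}$$
The distances between distinct points of $V$ have a positive lower bound. Hence $V$ is closed and the bounded operator $F$ is Lipschitz. In case ($\alpha$) its values lie between $-b$ and $0$. Finally,
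$$F(v_n)-F(v_{n+1})-P(v_n-v_{n+1})=0,$$
so (v) fails at every point. Q.E.D.

**4. The proof of Proposition 3.** The function $\operatorname{dist}(\cdot,K)$ is sublinear and decreasing. By (6), therefore,
$$D(x,w)\le D(x,x')+D(x',w).\tag{10}$$
For a sequence $(w_n)$ in $V$ we write from now on $x_n=w_n-w_{n+1}$ and $d_n=D(w_n,w_{n+1})$.

LEMMA 2. *If $F$ has closed epigraph, $w_n\to v$ and $\sum d_n<\infty$, then $D(w_n,v)\le\sum_{m\ge n}d_m$ for every $n$.*

*Proof.* Fix $n$ and $\eta>0$. Choose $r_m\in Y$ such that $\Delta(w_m,w_{m+1})+r_m\in K$ and $\sum_{m\ge n}\|r_m\|\le\eta+\sum_{m\ge n}d_m$. By (6),
$$F(w_N)\le F(w_n)-\varepsilon P(w_n-w_N)+\sum_{n\le m<N}r_m .$$
The right side converges as $N\to\infty$. Since the epigraph is closed, $\Delta(w_n,v)+\sum_{m\ge n}r_m\in K$. It remains to let $\eta\to0$. Q.E.D.

Start with $w_0=u$ and $\tau_0=\tau$, and apply (4) with
$$S_n=\{w\in V:D(w_n,w)<\tau_n\},\qquad\tau_{n+1}=\tfrac12(\tau_n-d_n)>0 .$$
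Since $d_n\le\tau_n-\tau_{n+1}$, we have $\sum_{m\ge n}d_m\le\tau_n$. Choose $r_n$ with $\Delta(w_n,w_{n+1})+r_n\in K$ and $\sum\|r_n\|<\infty$. For $N\le N'$,
$$0\le\varepsilon\sum_{n<N}P(x_n)\le F(u)-F(w_{N'})+\sum_{n<N'}r_n .$$
If $F(V)$ is quasi-minorized, the sums $\varepsilon\sum_{n<N}P(x_n)$ are therefore norm bounded. If $F(V)\subset a+K$, we replace $F(w_{N'})$ by $a$ and let $N'\to\infty$, which gives them the upper bound $F(u)-a+\sum_n r_n$. By Lemma 1, $(w_n)$ converges to some $v\in V$. Lemma 2 gives $D(w_n,v)\le\tau_n$, and in particular $D(u,v)\le\tau$.

If $D(v,w)<\tau_{n+1}$, then by (10)
$$D(w_n,w)\le d_n+D(w_{n+1},v)+D(v,w)<d_n+2\tau_{n+1}=\tau_n ,$$
so $w\in S_n$. Thus a sequence $(z_j)$ with $D(v,z_j)\to0$ lies eventually in each $S_n$. By (5) it converges to $v$. Q.E.D.

**5. The proof of Proposition 4.** (a). The monotonicity of the norm gives $\operatorname{dist}(-k,K)=\|k\|$ for $k\in K$. For any points $w_0=u,w_1,\dots,w_N$ of $V$,
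$$-\varepsilon\sum_{n<N}P(x_n)=F(w_N)-F(u)+\sum_{n<N}\Delta(w_n,w_{n+1}).$$
Taking distances to $K$, we obtain
$$\varepsilon\Big\|\sum_{n<N}P(x_n)\Big\|\le M+\sum_{n<N}d_n.\tag{11}$$

Put $R=4CM/(\varepsilon\delta)$ and $\psi(x)=\min\{1,(\|x\|/R)^q\}$. Apply (4) with $w_0=u$ and
$$S_n=\{w_n\}\cup\{w\in V:D(w_n,w)<\tau\psi(w_n-w)\}.$$
Then $d_n\le\tau\psi(x_n)$.

We claim that $\sum_n\psi(x_n)\le1$. Otherwise let $N$ be the first index with $\sum_{n<N}\psi(x_n)>1$. This sum is at most $2$, so the right side of (11) is at most $3M$. As in (1), every subsum of $x_0,\dots,x_{N-1}$ has norm at most $3M/(\varepsilon\delta)$. The $q$-Orlicz property then gives the contradiction
$$\sum_{n<N}\psi(x_n)\le R^{-q}\sum_{n<N}\|x_n\|^q\le(3/4)^q<1 .$$

Consequently $\sum d_n\le\tau$, and by (11) the partial sums of $\sum P(x_n)$ are norm bounded. The $q$-Orlicz property excludes copies of $c_0$, so $(w_n)$ converges to some $v\in V$ by Lemma 1. Lemma 2 gives $D(u,v)\le\tau$ and $D(w_n,v)\to0$. Inequality (11), applied to the two points $u,v$, gives $\varepsilon\delta\|u-v\|\le M+\tau$.

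Suppose finally that $D(v,w)<\tau\psi(v-w)$ for some $w\in V$. Then $w\ne v$. By (10) and the continuity of $\psi$, we have $w\in S_n$ for all large $n$. This contradicts (5).

(b). Let $\Gamma$ be the closed unit ball of $X^*$, and take
$$Y=\ell_\infty(\Gamma),\qquad P(x)=(|f(x)|)_{f\in\Gamma}.\tag{12}$$
This $P$ is admissible with $\delta=1$. Denote the constant function one by $\mathbf 1$.

We first construct a finite cycle. Given an integer $m\ge1$ and $\sigma>0$, we seek a finite set $W\subset X$ in the ball of radius $\sigma$ about $0$ and a map $G:W\to Y$ with $\|G(a)\|\le2\sigma$, such that each $a\in W$ has a *successor* $a'\in W\setminus\{a\}$ with
$$\operatorname{dist}\big(G(a)-G(a')-P(a-a'),K\big)\le m^{-1}\|a-a'\|^q.\tag{13}$$

For every finite family $(\xi_i)$ in $X$ we have $\|\sum_i P(\xi_i)\|\le2\max_I\|\sum_{i\in I}\xi_i\|$. Since the $q$-Orlicz property fails, rescaling provides nonzero vectors $\xi_1,\dots,\xi_N$ with
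$$\Big\|\sum_iP(\xi_i)\Big\|=\sigma,\qquad s:=\sum_i\|\xi_i\|^q\ge2m\sigma .$$
Changing signs, we may assume that some linear functional is strictly positive on all the $\xi_i$. The points $a_j=\sum_{i\le j}\xi_i$, $0\le j\le N$, are then distinct and have norm at most $\sigma$. Let $W$ consist of these points, and put
$$t_i=\frac{2\sigma}{s}\|\xi_i\|^q,\qquad G(a_j)=\sum_{i\le j}\big(t_i\mathbf 1-P(\xi_i)\big).$$
The values of $G$ lie between $-\sigma\mathbf 1$ and $2\sigma\mathbf 1$. For $j\ge1$,
$$G(a_{j-1})-G(a_j)-P(a_{j-1}-a_j)=-t_j\mathbf 1 ,$$
and $t_j\le m^{-1}\|\xi_j\|^q$. So $a_j$ is a successor of $a_{j-1}$. Also $a_0$ is a successor of $a_N$, because
$$G(a_N)-G(a_0)-P(a_N-a_0)=2\sigma\mathbf 1-\sum_iP(\xi_i)-P(a_N)\ge0 .$$

Now construct such pairs $(W_m,G_m)$ for $m=1,2,\dots$, with radii $\sigma_1=1$ and $\sigma_{m+1}=\gamma_m/8$. Here $\gamma_m$ is the least distance between distinct points of $W_m$. Since $\gamma_m\le2\sigma_m$, we have $\sigma_{m+1}\le\sigma_m/4$, and hence $2\sum_{j>m}\sigma_j<\gamma_m$. It follows that the summation map $(b_m)\mapsto\sum b_m$ is continuous and injective on the compact space $\prod W_m$. It is therefore a homeomorphism onto a compact set $V\subset X$, and
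$$F\Big(\sum_m b_m\Big)=\sum_mG_m(b_m)$$
defines a continuous operator on $V$.

Given $v=\sum b_m\in V$, let $z_m$ be obtained by replacing the single term $b_m$ by its successor. Then $0<\|v-z_m\|\le2\sigma_m$, and (13) gives $D(v,z_m)\le m^{-1}\|v-z_m\|^q$. Q.E.D.

**6. Some consequences and comments.** Reflexive spaces and $L_1$-spaces contain no copy of $c_0$. For these domains, Propositions 1 and 3 hold with every closed normal cone and under the weaker boundedness hypothesis. For an infinite-dimensional $L_p$-space, $1\le p<\infty$, the $q$-Orlicz property holds exactly when $q\ge\max\{2,p\}$. By Proposition 4, $\max\{2,p\}$ is then the best growth exponent valid for all normal cones.

McArthur [10] showed that every closed normal cone in a Banach space is regular if and only if the space contains no copy of $c_0$. Applied to $Y$, this is a way to verify Németh's hypothesis, and it is the closest precedent we know for the use of $c_0$ above. In Lemma 1 the Bessaga–Pełczyński theorem is applied in $X$ instead. The points converge even though their values need not.

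Proposition 1 covers perturbations that admit no uniformly positive linear scalarization. Take (12) with $X=\ell_2$ and its orthonormal basis $(e_n)$. Then $\|\sum_{n\le N}P(e_n)\|=\sqrt N$, so $\inf_n g(P(e_n))=0$ for every positive $g\in Y^*$. Thus the positivity condition of [13, Corollary 3.4] fails, and the cone is not regular either.

Several features of the statements cannot be improved.

* Normality cannot simply be omitted. Let $X=\ell_2$ and $Y=\ell_2\oplus\mathbb R\mathbf 1$, the latter ordered coordinatewise as a space of sequences. Put $P(x)=|x|$, and let $e_n=k_n$ be the unit vectors. The operator (9) is minorized by $-\mathbf 1$, yet no point satisfies (v) for $\varepsilon=1$.

* In [11], assertion (ii) involves the larger set $H=\{y\in K:\|y\|=1\}$. If $K$ is not regular, take $k_n$ as in case ($\alpha$) and put $F(n)=-(k_1+\dots+k_n)$ on the positive integers in $X=\mathbb R$. No point satisfies that form of (ii) for $\varepsilon=1$.

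* The operator $P$ cannot be replaced by a general cone-valued metric in the sense of [12]. With the same $k_n$, let $V$ be the orthonormal basis of $\ell_2$. Put $F(e_n)=-(k_1+\dots+k_n)$ and $r(e_n,e_m)=r(e_m,e_n)=\sum_{n<i\le m}k_i$ for $n\le m$. Then $\|r(v,w)\|\ge\|v-w\|/\sqrt2$, but $F(e_n)-F(e_{n+1})-r(e_n,e_{n+1})=0$ for all $n$.

The third alternative in (B) is not redundant. The space $\ell_\infty$ contains no complemented copy of $c_0$. So for $Y=c_0$ and norm bounded operators, the principle holds for every admissible $P$ when $X=\ell_\infty$, although it fails for some admissible $P$ when $X=c_0$. We leave one case of the quasi-minorized problem open: $Y$ is not a Banach lattice, $K$ is regular but not fully regular, and $X$ contains copies of $c_0$ but no complemented one.

The corollary in [11] on directional derivatives extends as well. Assume (A), let $F:X\to Y$ be lower monotone semicontinuous with minorized range, and let $P$ be admissible with $P(x)\in\operatorname{int}K$ for $x\ne0$. Take $v$ satisfying (v) with $\varepsilon/2$ in place of $\varepsilon$. Then
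$$-F'(v;h)-\varepsilon P(-h)\notin K$$
for every $h\ne0$ for which the one-sided derivative $F'(v;h)$ exists. Otherwise
$$\lambda^{-1}\big[F(v)-F(v+\lambda h)-(\varepsilon/2)P(-\lambda h)\big]$$
would tend to an interior point of $K$ as $\lambda\downarrow0$, contrary to (v).

We end with a fixed point theorem of Caristi's type whose statement involves no ordered space.

COROLLARY. *Let $\Gamma$ be the closed unit ball of $X^*$. The following are equivalent.*

(a) *$X$ contains no copy of $c_0$.*

(b) *A map $T$ of a nonempty closed set $V\subset X$ into itself has a fixed point whenever there are norm lower semicontinuous functions $\varphi_f:V\to[0,1]$, $f\in\Gamma$, such that*
$$|f(x-Tx)|\le\varphi_f(x)-\varphi_f(Tx)\qquad(x\in V,\ f\in\Gamma).$$

*Proof.* Assume (a), and take $Y$ and $P$ from (12). The operator $F=(\varphi_f)_{f\in\Gamma}$ is minorized and lower monotone semicontinuous. Proposition 1 gives a point $v$ satisfying (v) for $\varepsilon=1$. Since $\Delta(v,Tv)\in K$, we have $Tv=v$.

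If (a) fails, take a sequence $(e_n)$ equivalent to the unit vector basis of $c_0$, scaled so that $\sum_n|f(e_n)|\le1$ for all $f\in\Gamma$. On the set $V$ of (9) put $Tv_n=v_{n+1}$ and $\varphi_f(v_n)=\sum_{i>n}|f(e_i)|$. The hypotheses in (b) hold, and $T$ has no fixed point. Q.E.D.
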